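\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\B}{\mathcal B}
\newcommand{\F}{\mathcal F}
\newcommand{\av}{\frac1N\sum_{i=1}^N}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\title{Over-Relaxed Consensus-Based Optimization Attains the Minimax Rate at a Fixed Noise Level}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Bellavia and Malaspina proved that discrete consensus-based optimization with noisy function values reaches mean squared error $\varepsilon$, provided that the noise is small in terms of $\varepsilon$ and that some particle is close to the minimizer at a certain iteration. We remove both hypotheses for additive noise with a light lower tail, including Gaussian noise of any variance. With a fixed inverse temperature and a drift parameter just below $2$, the same iteration reaches error $\varepsilon$ with $O(\varepsilon^{-1})$ particles and $O(\varepsilon^{-2}\log\varepsilon^{-1})$ evaluations. The exponent $2$ drops to $3/2$ if the Hessian is Lipschitz near the minimizer. A varying drift parameter removes the logarithm, and the resulting rates are minimax optimal among all algorithms. We also prove that, in the parameter range of Bellavia and Malaspina, no polynomial number of particles suffices.
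\end{abstract}

\section{Introduction}
Let $f:\R^d\to\R$ be a smooth non-convex function with a unique global minimizer $x^*$, and suppose that a request for $f(x)$ returns a random value $\hat f(x,\omega)$. We ask how many requests Consensus-Based Optimization (CBO) needs to locate $x^*$ when the user cannot reduce the noise.

CBO was introduced in \cite{PTTM}. It moves $N$ particles, with drift parameter $\gamma$, towards their average with weights $e^{-\alpha f}$, and perturbs them by a diffusion. Component-wise diffusion appears in \cite{CJLZ}, and discrete schemes are analyzed in \cite{HJK,KHJK}. For exact function values, global convergence is proved in probability in \cite{FKR} and in mean square in \cite{BRV}. Long-time results for variants with non-vanishing diffusion are given in \cite{BDP,FHKM}. Stochastic objectives are treated in \cite{BH} by sample averages and quadrature, and related smoothing schemes with noisy values are studied in \cite{ACFG}.

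Our starting point is the work of Bellavia and Malaspina \cite{BM}, where each particle receives one noisy value per iteration. Let $V_k$ be the mean squared distance of the particles from $x^*$. The main theorem of \cite[Section 3.5]{BM} gives $\E[V_k]\le\varepsilon$ after $O(\log\varepsilon^{-1})$ iterations, for $\gamma\le1$ and under a consensus condition $\vartheta<1$. It has two further hypotheses. The noise must lie below a threshold that depends on $\varepsilon$ and $\alpha$. Moreover, at a certain iteration some particle must lie in a small ball around $x^*$, surely or with very high probability. No value of $N$ ensuring this is given, so the theorem does not bound the number of evaluations. The recent decentralized extension \cite{BFMR} also assumes such a hitting condition, and verifies it for a simplified dynamics.

We keep the iteration of \cite{BM} and need neither hypothesis. Let $\beta\in[2,3]$ be the order of smoothness of $f$ near $x^*$; the assumptions of \cite{BM} correspond to $\beta=2$. For additive noise of any fixed size with a light lower tail, we prove the following.
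\begin{enumerate}[i)]
\item Take $\gamma=2-N^{-1/(\beta-1)}$, a truncated Gaussian initial law, and a fixed large $\alpha$. Then $\E[V_k]\le C/N$ for all $k\ge6N^{1/(\beta-1)}\log N$. Accuracy $\varepsilon$ therefore costs $O(\varepsilon^{-\beta/(\beta-1)}\log\varepsilon^{-1})$ evaluations. With a varying $\gamma$, the average particle reaches accuracy $\varepsilon$ in $O(\varepsilon^{-\beta/(\beta-1)})$ evaluations, which is minimax optimal (Theorem \ref{main}).
\item If $\gamma\le1$, $\vartheta<1$ and the noise is Gaussian, accuracy $\varepsilon$ requires in the worst case $N\ge\exp(c\log^2\varepsilon^{-1})$, for every $\alpha$ and every number of iterations (Theorem \ref{lower}).
\item The $O(\log\varepsilon^{-1})$ iteration bound of \cite{BM} also holds without the two hypotheses, for large $N$ (Proposition \ref{fast}). For Gaussian noise and $\vartheta<1$ it is incompatible with polynomial $N$, whatever $\gamma$ is (Remark \ref{conseq}).
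\end{enumerate}

The reason for taking $\gamma$ near $2$ is simple. A step moves the center of the swarm by $\gamma$ times its offset from the consensus point, and multiplies the width of the swarm by about $|1-\gamma|$. For $\gamma\le1$, slow contraction forces slow motion. For $\gamma$ near $2$ the swarm is reflected through the consensus point, so it contracts slowly while its center moves at full speed. Near $x^*$ the center then follows a stochastic approximation scheme of Kiefer--Wolfowitz type \cite{KW}.

The link between CBO and gradient methods is known \cite{RKGF}. The optimal rate is due to Polyak and Tsybakov \cite{PT}, and two-stage estimators attaining it for a global extremum are constructed in \cite{BGZ}. Our contribution is that the CBO iteration itself attains it, globally and without resampling or restarts. To our knowledge no polynomial evaluation bound was known for this iteration with one evaluation per particle at a fixed noise level.

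Section \ref{sec:method} describes the method. Section \ref{sec:analysis} contains the convergence analysis, Section \ref{sec:lower} the lower bounds, and Section \ref{sec:concl} some conclusions.

{\it Notations.} We write $|\cdot|$ for the Euclidean norm (the operator norm for matrices), $|\cdot|_1$ and $|\cdot|_\infty$ for the $\ell^1$ and maximum norms, and $\|X\|_p=\E[|X|^p]^{1/p}$. The closed ball of radius $r$ around $x^*$ is $\B_r$, and $G$ is a standard Gaussian vector in $\R^d$.

\section{Over-relaxed consensus based optimization}\label{sec:method}
Let $N\ge2$ and let $x_0^1,\dots,x_0^N$ be independent with law $\rho_0$. The iteration of \cite{BM} is
\begin{equation}\label{cbo}
x^i_{k+1}=x^i_k-(\gamma I+\Xi^i_k)(x^i_k-\hat x_k),
\end{equation}
with consensus point
\[
\hat x_k=\sum_{i=1}^Nv_{k,i}x^i_k,\qquad
v_{k,i}=\frac{e^{-\alpha\hat f(x^i_k,\omega^i_k)}}{\sum_je^{-\alpha\hat f(x^j_k,\omega^j_k)}}.
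\]
Here $\Xi^i_k=\mathrm{diag}(\eta^i_{k,1},\dots,\eta^i_{k,d})$ with $\eta^i_{k,\ell}\sim\mathcal N(0,\xi^2)$, and the $\omega^i_k$ are copies of $\omega$. All initial points and all variables $\eta^i_{k,\ell}$, $\omega^i_k$ are independent. Let $\F_k$ be generated by the initial points and the variables of the iterations before $k$. We allow $\gamma\in(0,2)$ and set
\[
\bar x_k=\av x^i_k,\quad V_k=\av|x^i_k-x^*|^2,\quad
\vartheta=|1-\gamma|+8\xi\big(\log(\sqrt2N)\big)^{1/2}.
\]
For $\gamma\le1$ this is the constant $\vartheta$ of \cite{BM}.

Given $\beta\in[2,3]$, put $\delta=N^{-1/(\beta-1)}\in[N^{-1},N^{-1/2}]$. We consider two choices of the drift parameter $\gamma_k$ used at iteration $k$ and of a horizon $K$:
\begin{align}
\gamma_k&=2-\delta,&K&=\lceil6\delta^{-1}\log N\rceil,\tag{S1}\\
\gamma_k&=1+\Big(\frac{k+k_0}{k+k_0+1}\Big)^{1/2},&K&=\lceil\delta^{-1}\rceil.\tag{S2}
\end{align}
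The constant $k_0\ge1$ will not depend on $N$. In both cases $\xi\ge0$ is any number such that $\vartheta<1$ for each of $\gamma_0,\dots,\gamma_{K-1}$. Since $2-\gamma_{K-1}\le\delta$, we have
\begin{equation}\label{budget}
K\le CN\log N,\qquad K\xi^2\le C\delta.
\end{equation}

We separate the center, the width and the shape of the swarm. Given $s_0>0$, define
\[
s_{k+1}=(\gamma_k-1)s_k,\quad z^i_k=\frac{x^i_k-\bar x_k}{s_k},\quad
b_k=\sum_iv_{k,i}z^i_k,\quad\zeta^i_k=\Xi^i_k(z^i_k-b_k),
\]
and let $\bar\zeta_k$ be the average of the $\zeta^i_k$. Then $\sum_iz^i_k=0$, and \eqref{cbo} becomes
\begin{equation}\label{split}
\bar x_{k+1}=\bar x_k+\gamma_ks_kb_k-s_k\bar\zeta_k,\qquad
z^i_{k+1}=-z^i_k-\frac{\zeta^i_k-\bar\zeta_k}{\gamma_k-1}.
\end{equation}

\section{Convergence Analysis}\label{sec:analysis}
Our hypotheses are the following.

\medskip\noindent\textbf{Assumption A1.} The function $f\in C^2(\R^d)$ has a global minimizer $x^*$ with value $f_*$. Moreover $|\nabla^2f|\le L$ on $\R^d$ and $|f_*|\le L$.

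\noindent\textbf{Assumption A2.} For some $\mu,R,f_\infty>0$ we have $\nabla^2f\succeq\mu I$ on $\B_R$ and $f\ge f_*+f_\infty$ outside $\B_R$.

\noindent\textbf{Assumption A3.} $|\nabla^2f(x)-\nabla^2f(y)|\le2L|x-y|^{\beta-2}$ for distinct $x,y\in\B_R$.

\noindent\textbf{Assumption A4.} $x^i_0=x_{\rm in}+s_0Z^i$, where $|x_{\rm in}-x^*|\le R_0$ and $Z^i$ has the law of $G$ conditioned on $|G|\le A$.

\noindent\textbf{Assumption A5.} $\hat f(x,\omega)=f(x)+\omega_0+\omega_1f(x)$, where $\omega_0,\omega_1$ are independent and their laws do not depend on $x$. Moreover $\E[e^{-t\omega_0}]<\infty$ for all $t>0$, and $\omega_1\sim\mathcal N(0,t_1)$ with $t_1\ge0$.

\begin{remark}
For $\beta=2$, Assumptions A1--A3 follow from the hypotheses on $f$ in the main theorem of \cite{BM}. Assumption A5 contains the Gaussian model of that paper, but $\omega_0$ need not be centered, symmetric or integrable. The general condition $\E|\hat f-f|^2\le t_0+t_1f^2$ of \cite{BM} allows a bias depending on $x$. Under it, one oracle can serve two functions with different minimizers, so no method is consistent for fixed $t_0>0$. Some restriction on the noise is thus necessary. Subsampling noise is treated in Corollary \ref{sub}.
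\end{remark}

We call $d,\beta,L,\mu,R,f_\infty,R_0,s_0$ the \emph{data}. In the lemmas and proofs of this section we take $x^*=0$. Unless stated otherwise, $c,C>0$ may depend on the data, $\alpha$, $A$ and moment bounds for the oracle, but never on $N$, $k$ or $\xi$. The constants $c_1,C_1,c_2,C_2$ depend only on the data and $\alpha$.

\subsection{Diameter of the swarm}
Let $d_{k,\ell}=\max_{i,j}|x^i_{k,\ell}-x^j_{k,\ell}|$ and $H_{k,\ell}=\max_i|\eta^i_{k,\ell}|$. The next lemma is a fourth-moment version of estimates in \cite{BM,BFMR}. It is proved in the Appendix.

\begin{lemma}\label{diam}
Let $\rho_0$ have compact support, of diameter $D_0$. Let $\vartheta<1$ and $\nu=1-|1-\gamma|$. Then $\|H_{k,\ell}\|_4\le3\nu/8$ and
\[
d_{k+1,\ell}\le(1-\nu+2H_{k,\ell})d_{k,\ell},\qquad
|x^i_{k+1,\ell}-x^i_{k,\ell}|\le(\gamma+H_{k,\ell})d_{k,\ell}.
\]
Hence $\|d_{k,\ell}\|_4\le D_0(1-\nu/4)^k$ and $\|\max_i|x^i_k|\|_4\le C(k+1)$. The last bound also holds for (S2) when $k\le K$.
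\end{lemma}

\subsection{An invariant region}
Set $w_0=e^{-\alpha(f-f_*)}$. This function is Lipschitz, since $|\nabla f|^2\le2L(f-f_*)$. Define
\[
b(m,s)=\frac{\E[G\,w_0(m+sG)]}{\E[w_0(m+sG)]}.
\]
For an infinite Gaussian swarm with center $m$ and width $s$, a step with $\gamma=2$ moves the center to $m+2s\,b(m,s)$. The unrelaxed map $m+s\,b(m,s)$ is the Consensus Hopping map, whose contractivity and fixed point are studied in \cite{FHKM}. We need a statement for the reflected map, with one value of $\alpha$ serving all widths.

\begin{lemma}\label{trap}
Let A1 and A2 hold and $|x_{\rm in}|\le R_0$. There are $D,\alpha_0\ge1$, depending only on the data, such that for each $\alpha\ge\alpha_0$ there are $c_1>0$ and points $m_s$, $0<s\le s_0$, with the following properties.
\begin{enumerate}[i)]
\item $|m_s|\le Ds$ and $|x_{\rm in}-m_{s_0}|\le(D-1)s_0$.
\item On each interval $[s',s_0]$ with $s'>0$, the map $s\mapsto m_s$ is Lipschitz, with a constant depending only on the data, $\alpha$ and $s'$.
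\item If $|m-m_s|\le Ds$, then $|m+2s\,b(m,s)-m_s|\le Ds-c_1s^3$.
\end{enumerate}
\end{lemma}
\begin{proof}
In this proof $c,C$ depend only on the data. By Lemma \ref{ext} there is $\bar f\in C^2(\R^d)$ with $\bar f=f-f_*$ on $\B_{R/4}$ and $\mu I\preceq\nabla^2\bar f\preceq\bar LI$ everywhere. Define $\bar b$ like $b$, with $\bar w=e^{-\alpha\bar f}$ in place of $w_0$, and put $\Phi_s(m)=m+s\bar b(m,s)$.

The vector $\bar b(m,s)$ is the mean of the density $\pi(z)\propto\exp(-|z|^2/2-\alpha\bar f(m+sz))$. Differentiating
\[
\Phi_s(m)=\frac{\int x\,\bar w(x)e^{-|x-m|^2/2s^2}dx}{\int\bar w(x)e^{-|x-m|^2/2s^2}dx}
\]
gives $\nabla\Phi_s(m)=\mathrm{Cov}(\pi)$. A density proportional to $e^{-U}$, with $0\prec\lambda I\preceq\nabla^2U\preceq\lambda'I$, has covariance between $I/\lambda'$ and $I/\lambda$. These are the Cram\'er--Rao and Brascamp--Lieb \cite{BL} inequalities. Thus
\begin{equation}\label{cov}
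(1+\alpha\bar Ls^2)^{-1}I\preceq\nabla\Phi_s\preceq(1+\alpha\mu s^2)^{-1}I.
\end{equation}
So $\Phi_s$ is a contraction, and we let $m_s$ be its fixed point. Moreover $|2\nabla\Phi_s-I|\le1-cs^2/\alpha$ for $s\le s_0$ and $\alpha\ge1$, whence
\begin{equation}\label{contr}
|m+2s\bar b(m,s)-m_s|\le(1-cs^2/\alpha)|m-m_s|.
\end{equation}

At $m=m_s$ the density $\pi$ is centered, and $\E_\pi|z|^2\le d$ by \eqref{cov}. Integration by parts gives $\E_\pi[z+\alpha s\nabla\bar f(m_s+sz)]=0$, so $\E_\pi[\nabla\bar f(m_s+sz)]=0$. Therefore $\mu|m_s|\le|\nabla\bar f(m_s)|\le\bar L\sqrt d\,s$. This proves i) with $D=\bar L\sqrt d/\mu+R_0/s_0+1$.

On $[s',s_0]$ the maps $\Phi_s$ are uniform contractions. They are Lipschitz in $s$, uniformly for $|m|\le Ds_0$, because $\bar w$ is Lipschitz and the denominator of $\bar b$ is bounded below there. This gives ii).

Now let $|m-m_s|\le Ds$, so that $|m|\le2Ds$. The density of $m/s+G$ is at least $c$ on the unit ball, and $w_0,\bar w\ge c$ on $\B_{s/\sqrt\alpha}$. Hence the denominators of $b$ and $\bar b$ are at least $c\alpha^{-d/2}$. Outside $\B_{R/4}$ both $f-f_*$ and $\bar f$ are at least $\kappa=\min\{\mu R^2/32,f_\infty\}$. It follows that $|w_0(x)-\bar w(x)|\le Ce^{-\kappa\alpha}|x|^2$ for all $x$, and so
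\[
|b(m,s)-\bar b(m,s)|\le C\alpha^de^{-\kappa\alpha}s^2.
\]
With \eqref{contr}, this bounds the left side of iii) by $Ds-(cD/\alpha-2C\alpha^de^{-\kappa\alpha})s^3$. The bracket is positive for all large $\alpha$.
\end{proof}

\subsection{Averaging the noise}
From now on $\alpha\ge\alpha_0$ is fixed. Put $R_1=R+(2D+A+1)s_0$. We call an oracle \emph{$(\tau,A)$-admissible} if there are $c_w>0$ and $\psi\in C^3[0,LR_1^2/2]$, with $\|\psi-e^{-\alpha\,\cdot}\|_{C^3}\le\tau$, such that $W(x)=c_we^{-\alpha\hat f(x,\omega)}$ satisfies
\[
w(x):=\E[W(x)]=\psi(f(x)-f_*)\ \text{ on }\B_{R_1},\qquad
\sup_{x\in\B_{R_1}}\|W(x)\|_p<\infty\ \text{ for all }p<\infty.
\]
The factor $c_w$ cancels in the weights $v_{k,i}$. Under A5, the choice $c_w=e^{\alpha f_*}/\E[e^{-\alpha\omega_0}]$ gives
\begin{equation}\label{psi}
\psi(t)=\exp\big(-\alpha t+\alpha^2t_1(t+f_*)^2/2\big).
\end{equation}
So the oracle is admissible as soon as $t_1$ is below a positive threshold that does not depend on the law of $\omega_0$.

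For points $x^i\in\B_{R_1}$ and vectors $z^i$ with $|z^i|\le A+1$, write
\[
P=\av z^iw(x^i),\qquad Q=\av w(x^i).
\]

\begin{lemma}\label{noise}
Let the oracle be admissible, let $x^i,z^i$ be deterministic, and suppose $Q\ge c$. Let $W_i$ be independent with the law of $W(x^i)$, and let $\hat b=\sum_iz^iW_i/\sum_iW_i$. Then, for every $p\ge2$,
\[
\|\hat b-P/Q\|_p\le C_pN^{-1/2},\qquad|\E[\hat b]-P/Q|\le C/N.
\]
\end{lemma}
\begin{proof}
Put $\Delta P=\av z^iW_i-P$ and $\Delta Q=\av W_i-Q$. Both are centered, and their $L^p$ norms are at most $C_pN^{-1/2}$ by the Marcinkiewicz--Zygmund inequality. We have $Q(\hat b-P/Q)=\Delta P-\hat b\,\Delta Q$ and $|\hat b|\le A+1$, which gives the first bound. Taking expectations gives $Q(\E[\hat b]-P/Q)=-\E[(\hat b-P/Q)\Delta Q]$. The second bound follows from the Cauchy--Schwarz inequality.
\end{proof}

The next lemma shows that a narrow swarm near $x^*$ performs a gradient step. Its constants do not depend on $A$, so that $A$ can be chosen afterwards.

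\begin{lemma}\label{drift}
Let A1--A3 hold. There are $r\in(0,R/2]$, $a\in(0,1]$, $\tau_0\in(0,1/4]$, $s_*\in(0,\min\{1,s_0\})$ and $C_1$, depending only on the data and $\alpha$, such that $2Ds_*\le r/4$ and the following holds. Let the oracle be $(\tau,A)$-admissible with $\tau\le\tau_0$. Let $|m|\le r$, $s\le s_*$, $\gamma\in[1,2]$ and $x^i=m+sz^i$, where $|z^i|\le A+1$ and
\[
\sum_iz^i=0,\quad\Big|\av z^i(z^i)^\top-I\Big|\le3\tau,\quad\av|z^i|^4\le\E|G|^4+1.
\]
Then $Q\ge1/4$ and, with $T=\av(z^i)^{\otimes3}$,
\[
|m+\gamma sP/Q|\le(1-as^2)|m|+\min\big\{C_1(s^{\beta+1}+s^3|T|),\ ars^2/8\big\}.
\]
\end{lemma}
\begin{proof}
All constants here depend only on the data and $\alpha$. Choose $r$ so that $w_0\ge3/4$ on $\B_{2r}$ and $(\alpha^2+1)(2Lr)^2\le a_0:=\alpha\mu/4$. On $\B_{2r}$ we then have $w\ge1/2$, $\psi'(f-f_*)\le-\alpha/2$ and
\[
\nabla^2w=\psi'\,\nabla^2f+\psi''\,\nabla f\nabla f^\top\preceq-a_0I.
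\]
Also $\nabla w(0)=0$, and $\nabla^2w$ is bounded and $(\beta-2)$-H\"older on $\B_{2r}$. Whenever $m+y\in\B_{R_1}$,
\[
\big|w(m+y)-w(m)-\nabla w(m)^\top y-\tfrac12y^\top\nabla^2w(m)y\big|\le C|y|^\beta.
\]
For $|y|\le r$ this is Taylor's formula, and for $|y|>r$ it follows from $0\le w\le2$.

Take $y=sz^i$ and average. With $\Sigma=\av z^i(z^i)^\top$, and since $\beta+1\le4$, we obtain
\[
|Q-w(m)|\le Cs^2,\qquad|P-s\Sigma\nabla w(m)|\le C(s^2|T|+s^\beta).
\]
For small $s_*$ this gives $1/4\le Q\le2$. For small $\tau_0$ we have $m^\top\Sigma\nabla w(m)\le-a_0|m|^2/2$. Hence, with $a=\min\{1,a_0/8\}$ and $s_*$ small,
\[
\Big|m+\frac{\gamma s^2}Q\Sigma\nabla w(m)\Big|^2\le\big(1-a_0s^2/2+Cs^4\big)|m|^2\le(1-as^2)^2|m|^2.
\]
This proves the claim with the first term of the minimum. Since $|T|\le C$, that term is at most $Cs^3$, which is at most $ars^2/8$ for small $s_*$.
\end{proof}

\subsection{Confinement with high probability}
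Consider (S1) or (S2), and let $k_1$ be the first index with $s_{k_1}\le s_*$. For large $N$ we have $k_1<K$ and $\gamma_k\ge3/2$, so $s_{k_1}>s_*/2$. Let $\mathcal H$ consist of the functions
\[
zz^\top,\quad|z|^4,\quad w_0(m+sz),\quad z\,w_0(m+sz)\qquad(|m|\le2Ds_0,\ |s|\le s_0).
\]
For $k\le K$, let $\Omega_k\in\F_k$ be the event that
\begin{enumerate}[(a)]
\item $|\av\varphi(Z^i)-\E[\varphi(G)]|\le2\tau$ for all $\varphi\in\mathcal H$;
\item $|z^i_j-(-1)^jZ^i|\le N^{-1/8}$ for all $i$ and all $j\le k$;
\item $|\bar x_j-m_{s_j}|\le Ds_j$ for all $j\le\min\{k,k_1\}$;
\item $|\bar x_j|\le r$ for all $k_1\le j\le k$.
\end{enumerate}
On $\Omega_k$ we have $|z^i_k|\le A+1$ and $x^i_k\in\B_{R_1}$. The family $\mathcal H$ is uniformly Lipschitz on $\{|z|\le A+1\}$ and, up to signs, invariant under $z\mapsto-z$. So for large $N$, on $\Omega_k$,
\begin{equation}\label{shape}
\Big|\av\varphi(z^i_k)-\E[\varphi(G)]\Big|\le3\tau\qquad(\varphi\in\mathcal H).
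\end{equation}

Let $P_k,Q_k,T_k$ be the quantities $P,Q,T$ at iteration $k$, and let $y_k=\E[\bar x_{k+1}|\F_k]$. Given $\F_k$ and the oracle values at iteration $k$, the vector $\bar\zeta_k$ is a centered Gaussian, with variance at most $C/N$ on $\Omega_k$. Suppose the oracle is $(\tau,A)$-admissible with $\tau\le\tau_0$. Then \eqref{split}, \eqref{shape} and Lemmas \ref{noise} and \ref{drift} give, on $\Omega_k$ and for $k_1\le k<K$,
\begin{gather}
|y_k|\le(1-as_k^2)|\bar x_k|+\min\big\{C_1(s_k^{\beta+1}+s_k^3|T_k|),\,ars_k^2/8\big\}+Cs_k/N,\label{mean}\\
\E\big[|\bar x_{k+1}-y_k|^p\,\big|\,\F_k\big]^{1/p}\le C_ps_kN^{-1/2}.\label{fluct}
\end{gather}

\begin{lemma}\label{good}
Let A1--A4 hold. There are $\tau\in(0,\tau_0]$, $A_0$ and $k_0\ge2/(as_0^2)$, depending only on the data and $\alpha$, with the following property. If $A\ge A_0$, the oracle is $(\tau,A)$-admissible and $N$ is large, then
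\[
\mathbb P(\Omega_K^c)\le C_qN^{-q}\ \text{ for all }q,\qquad\|T_k\mathbf1_{\Omega_k}\|_2\le C\sqrt\delta\ \text{ for }k\le K.
\]
\end{lemma}
\begin{proof}
Call an event negligible if its probability is at most $C_qN^{-q}$ for every $q$. The bounds below are uniform in the indices, so by \eqref{budget} we may take unions over particles, times and pairs of times. The values of $\tau$ and $k_0$ are fixed in Step 3, independently of $A$.

\emph{Step 1: condition (a).} Every $\varphi\in\mathcal H$ satisfies $|\varphi(z)|\le1+|z|^4$. Hence there is $A_0$ such that $|\E[\varphi(Z^1)]-\E[\varphi(G)]|\le\tau$ for all $\varphi\in\mathcal H$ and $A\ge A_0$. On $\{|z|\le A\}$ these functions are bounded and Lipschitz in $(m,s)$. Hoeffding's inequality on a finite net of parameters shows that (a) fails with probability at most $Ce^{-cN}$.

\emph{Step 2: condition (b).} Let $J_j$ be the event that $|z^i_l|\le A+1$ for all $i$ and all $l\le j$. Put
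\[
M^i_k=\sum_{j<k}\mathbf1_{J_j}(-1)^j\frac{\zeta^i_j-\bar\zeta_j}{\gamma_j-1},\qquad\bar Z=\av Z^i.
\]
By \eqref{split}, $(-1)^kz^i_k-Z^i=M^i_k-\bar Z$ on $J_{k-1}$, and always for $k=0$. Given $\F_j$ and the oracle values at iteration $j$, each component of the $j$-th summand is a centered Gaussian of variance at most $C\xi^2$. By \eqref{budget}, each component of $M^i_k$ therefore has moment generating function at most $e^{C\delta t^2}$. The same holds for $\bar Z$, since $1/N\le\delta$.

As $\delta\le N^{-1/2}$, outside a negligible event $|\bar Z|$ and all $|M^i_k|$, $k\le K$, are at most $N^{-1/8}/2$. By induction on $k$, both $J_k$ and (b) then hold up to time $K$. Furthermore, on $\Omega_k$,
\[
|T_k|\le\Big|\av(Z^i)^{\otimes3}\Big|+\frac CN\sum_i|M^i_k-\bar Z|.
\]
The law of $Z^i$ is symmetric, so both terms have $L^2$ norm at most $C\sqrt\delta$.

\emph{Step 3: condition (c).} At $j=0$, (c) follows from (b) and Lemma \ref{trap} i). Let $k<k_1$ and suppose $\Omega_k$ holds. By \eqref{shape} and $|w-w_0|\le\tau$, the quantities $P_k$ and $Q_k$ are within $C_2\tau$ of the numerator and denominator of $b(\bar x_k,s_k)$. That denominator is at least some $c_2>0$, since $w_0(x)\ge e^{-\alpha L|x|^2/2}$. For small $\tau$, after enlarging $C_2$, we get $Q_k\ge c_2/2$ and $|P_k/Q_k-b(\bar x_k,s_k)|\le C_2\tau$.

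By Lemma \ref{noise} and Markov's inequality, $|b_k-P_k/Q_k|+|\bar\zeta_k|\le\tau$ outside a negligible part of $\Omega_k$. Now use \eqref{split}, Lemma \ref{trap} iii), Lemma \ref{trap} ii) on $[s_*/2,s_0]$, and $s_k-s_{k+1}=(2-\gamma_k)s_k$. Enlarging $C_2$ again, we find
\[
|\bar x_{k+1}-m_{s_{k+1}}|\le Ds_{k+1}-c_1s_*^3+C_2(\tau+2-\gamma_k).
\]
Fix $\tau$ so small that also $2C_2\tau\le c_1s_*^3$, and fix $k_0\ge\max\{1/\tau,2/(as_0^2)\}$. For large $N$ both schedules have $2-\gamma_k\le\tau$. So (c) holds at time $k+1$.

\emph{Step 4: condition (d).} Let $Y_k=|\bar x_k|^2$ and $k_1\le k<K$. We use \eqref{mean}, \eqref{fluct} and the inequality $Cs_k/N\le ars_k^2/16+C'/N^2$. For large $N$, on $\Omega_k$,
\begin{equation}\label{super}
\E[Y_{k+1}|\F_k]\le\begin{cases}r^2/4&\text{if }|\bar x_k|\le r/4,\\
Y_k-cs_k^2+C/N^2&\text{if }|\bar x_k|>r/4.\end{cases}
\end{equation}
Indeed, $|y_k|\le3r/8+C/N$ in the first case, and $|y_k|\le|\bar x_k|-ars_k^2/16+C/N^2$ in the second.

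The martingale differences $\Delta_k=\mathbf1_{\Omega_k}(Y_{k+1}-\E[Y_{k+1}|\F_k])$ satisfy $\|\Delta_k\|_p\le C_ps_kN^{-1/2}$, by \eqref{fluct}. Burkholder's inequality gives $\|\sum\Delta_k\|_p\le C_p(\sum\|\Delta_k\|_p^2)^{1/2}$. So, outside a negligible event,
\begin{equation}\label{mart}
\Big|\sum_{k=j}^{l-1}\Delta_k\Big|\le N^{-1/4}\Big(\sum_{k=j}^{l-1}s_k^2\Big)^{1/2}\qquad\text{for all }k_1\le j<l\le K.
\end{equation}

Suppose that (a)--(c) and \eqref{mart} hold, and that (d) first fails at time $l$. Since $|\bar x_{k_1}|\le2Ds_*\le r/4$, there is a last $j\in[k_1,l)$ with $|\bar x_j|\le r/4$. Put $S=\sum_{j<k<l}s_k^2$. By \eqref{super} and \eqref{mart},
\[
r^2<Y_l\le r^2/4-cS+CK/N^2+N^{-1/4}(1+S).
\]
By \eqref{budget} this is impossible for large $N$.
\end{proof}

\subsection{Convergence in mean square}
We can now prove the main result.

\begin{theorem}\label{main}
Let A1--A5 hold. Fix $\alpha\ge\alpha_0$ and $A\ge A_0$, with $\alpha_0$ from Lemma \ref{trap} and $A_0,k_0$ from Lemma \ref{good}. There is $\bar t>0$, depending only on the data, $\alpha$ and $A$, such that the following holds for $t_1\le\bar t$ and $N\ge N_0$.
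\begin{enumerate}[i)]
\item With the constant parameters (S1),
\[
\E[V_k]\le C/N\qquad\text{for all }k\ge6N^{1/(\beta-1)}\log N.
\]
\item With the schedule (S2) and $K=\lceil N^{1/(\beta-1)}\rceil$,
\[
\E[|\bar x_K-x^*|^2]\le C/N.
\]
\end{enumerate}
The constants $C$ and $N_0$ depend only on the data, $\alpha$, $A$ and the law of $\omega_0$. In particular, accuracy $\varepsilon$ is reached with $N=O(\varepsilon^{-1})$ particles. The number $NK$ of evaluations is $O(\varepsilon^{-\beta/(\beta-1)}\log\varepsilon^{-1})$ in case i) and $O(\varepsilon^{-\beta/(\beta-1)})$ in case ii).
\end{theorem}
\begin{proof}
By \eqref{psi} we can choose $\bar t$ so that the oracle is $(\tau,A)$-admissible, with $\tau$ from Lemma \ref{good}. This is the only use of A5.

Let $u_k=\|\bar x_k\mathbf1_{\Omega_k}\|_2$. Since $\Omega_{k+1}\subset\Omega_k$, we obtain from \eqref{mean}, \eqref{fluct} and Lemma \ref{good} that, for $k_1\le k<K$,
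\[
u_{k+1}^2\le\big((1-as_k^2)u_k+h_k\big)^2+as_k^2U^2,
\]
where
\[
h_k=C\big(s_k^{\beta+1}+s_k^3\sqrt\delta+s_k/N\big),\qquad U=CN^{-1/2}.
\]
Define $e_{k_1}=r$ and $e_{k+1}=(1-as_k^2)e_k+h_k$. Then $u_k\le U+e_k$ by induction, because
\[
\big((1-as_k^2)U+e_{k+1}\big)^2+as_k^2U^2\le(U+e_{k+1})^2.
\]
We solve the recursion for $e_k$ and apply Lemma \ref{sums} with $p=\beta+1,3,1$. This gives
\[
e_K\le C\big(\delta+\delta^{(\beta-1)/2}+\delta^{-1/2}/N\big)\le CN^{-1/2},
\]
since $\delta^{\beta-1}=1/N$ and $N^{-1}\le\delta\le N^{-1/2}$. By Lemmas \ref{diam} and \ref{good},
\[
\E[|\bar x_K|^2\mathbf1_{\Omega_K^c}]\le CK^2\,\mathbb P(\Omega_K^c)^{1/2}\le C/N.
\]
Hence $\E[|\bar x_K|^2]\le C/N$ for both schedules, which proves ii).

For (S1), Lemma \ref{diam} applies with $\nu=\delta$. For every $i$ and every $k\ge K$ it yields
\[
\|x^i_k-\bar x_K\|_2\le C\sum_{j\ge K}(1-\delta/4)^j\le C\delta^{-1}N^{-3/2}\le CN^{-1/2}.
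\]
This proves i).
\end{proof}

\begin{remark}
There is no restriction on the size of $\omega_0$, and neither $\alpha$ nor $\bar t$ depends on $\varepsilon$. If $t_1>\bar t$, the average of $\lceil t_1/\bar t\rceil$ calls is an oracle to which the theorem applies. The cost changes only by a constant factor.
\end{remark}

When a finite sum is subsampled, the law of the noise depends on $x$ and A5 fails. In this case we use a batch of fixed size and replace its average by a logarithmic one. Products of independent unbiased factors are a standard Monte Carlo device; see for instance \cite{BPRF}.

\begin{corollary}\label{sub}
Replace A5 by the assumption that $\E[\hat f(x,\omega)]=f(x)$ and that $\hat f$ is bounded on bounded sets of $x$, uniformly in $\omega$. Run \eqref{cbo} with the values
\[
\tilde f(x)=-\frac1\alpha\sum_{j=1}^B\log\max\Big\{1-\frac{\alpha\hat f(x,\omega^{(j)})}B,\ \frac12\Big\},
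\]
computed from $B$ independent calls. For a sufficiently large $B$, independent of $N$, the conclusions of Theorem \ref{main} hold, with constants depending on a bound for $|\hat f|$ on $\B_{R_1}$.
\end{corollary}
\begin{proof}
For large $B$ and $x\in\B_{R_1}$, the maximum always equals its first argument. Then $e^{-\alpha\tilde f(x)}$ is bounded and has mean $(1-\alpha f(x)/B)^B$. As $B\to\infty$, the function $\psi(t)=e^{\alpha f_*}(1-\alpha(t+f_*)/B)^B$ tends to $e^{-\alpha t}$ in $C^3[0,LR_1^2/2]$. So $\tilde f$ is $(\tau,A)$-admissible for large $B$.
\end{proof}

If only iterations are counted, over-relaxation is not needed. The next statement is proved in the Appendix by a mean-field and Laplace argument of the kind used in \cite{FKR}. Its factor $(1-\gamma)^2$ is smaller than the contraction factor in the main theorem of \cite{BM}.

\begin{proposition}\label{fast}
Let A1, A2 and A5 hold with $t_1=0$. Let $\rho_0$ have compact support containing $x^*$, and fix $\gamma\in(0,1)$, $k_*\in\mathbb N$ and $\varepsilon>0$. For every sufficiently large $\alpha$, every $N\ge N_0(\alpha)$ and every $\xi$ with $\vartheta<1$,
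\[
\E[V_k]\le(1-\gamma)^{2k}\E[V_0]+\varepsilon\qquad(k\le k_*).
\]
\end{proposition}

\section{Lower Bounds}\label{sec:lower}
In this section $\hat f=f+\omega$ with $\omega\sim\mathcal N(0,\sigma^2)$ and $\sigma>0$. Fix a smooth function $g$ supported in the unit ball, with $|g|\le1$ and $\nabla g(0)\ne0$. For $0<h\le1$ let
\[
f_0(x)=\sqrt{1+|x|^2},\qquad f_h(x)=f_0(x)-c_0h^\beta g(x/h).
\]
For a small constant $c_0\le1$, these functions are strictly convex, have Hessians bounded by $2$, and are uniformly strongly convex on $\{|x|\le2\}$. Their minimizers $x^*_h$ lie in the unit ball. Thus they satisfy A1--A3 with common constants. Since $2|x_h^*|\ge|\nabla f_h(0)|$, there is $c_*\in(0,1]$ with
\begin{equation}\label{pair}
\sup|f_h-f_0|\le h^\beta,\qquad|x^*_h|\ge c_*h^{\beta-1},\qquad x_0^*=0.
\end{equation}

\subsection{Arbitrary algorithms}
We recall the two-point argument for the lower bound of \cite{PT}. Consider any algorithm using $n\ge\sigma^2$ evaluations, and let $h=(\sigma^2/n)^{1/(2\beta)}$. The laws of its observations under $f_0$ and $f_h$ have Kullback--Leibler divergence at most $nh^{2\beta}/(2\sigma^2)=1/2$. By Pinsker's inequality their total variation distance is at most $1/2$. So for one of the two functions the mean squared error is at least
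\[
|x_h^*|^2/16\ge c_*^2(\sigma^2/n)^{(\beta-1)/\beta}/16.
\]
The constants in Theorem \ref{main} are uniform over this family. Hence the evaluation count in part ii) is optimal up to a constant, and that in part i) up to one logarithm.

\subsection{The need for over-relaxation}
In \cite{BM} the sensitivity of the consensus point to the function values is bounded by a multiple of $\alpha$. Under Gaussian noise its average sensitivity is bounded independently of $\alpha$. The proof uses an integration by parts familiar from Gaussian smoothing in online learning \cite{ALST}. Set $\Lambda=\sigma^{-1}\sqrt{2\log N}$.

\begin{lemma}\label{soft}
Let $v_i(t)=e^{-\alpha t_i}/\sum_je^{-\alpha t_j}$ and $\omega\sim\mathcal N(0,\sigma^2I_N)$. For all $\alpha>0$ and $t,t'\in\R^N$,
\[
\E|v(t+\omega)-v(t'+\omega)|_1\le2\Lambda|t-t'|_\infty.
\]
\end{lemma}
\begin{proof}
The derivative of $v_i$ in a direction $u$ is $-\alpha v_i\sum_{j\ne i}v_j(u_i-u_j)$. Hence $|\partial_uv|_1\le2\alpha|u|_\infty\sum_iv_i(1-v_i)$. At any point $t+\omega$, Gaussian integration by parts gives
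\[
\alpha\sum_i\E[v_i(1-v_i)]=-\sigma^{-2}\sum_i\E[\omega_iv_i]\le\sigma^{-2}\E[\max_i(-\omega_i)]\le\Lambda.
\]
Now integrate along the segment from $t$ to $t'$.
\end{proof}

\begin{theorem}\label{lower}
Let $\rho_0$ have compact support, of diameter $D_0$. There is $C$, depending only on $d$, $\beta$ and $D_0$, with the following property. For all $N\ge2$, $\alpha>0$, $\gamma\in(0,2)$ and $\xi$ with $\vartheta<1$, there is $h\in(0,1]$ such that, for every $k$,
\[
\max_{f\in\{f_0,f_h\}}\E[V_k]\ge\frac1C\exp\Big(-C\,\frac{\min\{\gamma\Lambda,\ \log^2(2+\Lambda)\}}{1-|1-\gamma|}\Big).
\]
\end{theorem}
\begin{proof}
Run \eqref{cbo} on $f_0$ and $f_h$ with the same initial points and the same variables $\eta$ and $\omega$. Primes refer to the second run. Put $\nu=1-|1-\gamma|\le\gamma$.

Fix a component $\ell$ and omit its index. Define
\[
e^i_k=x^i_k-x'^i_k,\quad M_k=\max_i|e^i_k|,\quad O_k=\max_{i,j}|e^i_k-e^j_k|,\quad
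g_k=\sum_i(v_{k,i}-v'_{k,i})x'^i_k.
\]
Then $e^i_{k+1}=e^i_k-(\gamma+\eta^i_k)(e^i_k-\sum_jv_{k,j}e^j_k-g_k)$. With $\lambda_k=1-\nu+2H_k$, it follows that
\[
M_{k+1}\le M_k+(\gamma+H_k)(O_k+|g_k|),\qquad O_{k+1}\le\lambda_kO_k+2H_k|g_k|.
\]
Let $S_k=\sum_{j\ge k}(\gamma+H_j)\prod_{k\le l<j}\lambda_l$. By Lemma \ref{diam}, $\E[\lambda_l]\le1-\nu/4$ and $\E[S_k]\le8\gamma/\nu$. Since $S_k=\gamma+H_k+\lambda_kS_{k+1}$, we obtain
\begin{equation}\label{lyap}
M_{k+1}+S_{k+1}O_{k+1}\le M_k+S_kO_k+(\gamma+H_k+2H_kS_{k+1})|g_k|.
\end{equation}
Both weight vectors sum to one, so Lemma \ref{diam} also gives $|g_k|\le|v_k-v_k'|_1D_0\prod_{l<k}\lambda_l$.

Let $\E_\eta$ denote expectation conditional on all the variables $\eta$. Restore the component index and put
\[
U_k=h^\beta+\sum_\ell\E_\eta[M_{k,\ell}+S_{k,\ell}O_{k,\ell}].
\]
Since $f_0$ is $1$-Lipschitz, $|f_0(x^i_k)-f_h(x'^i_k)|\le h^\beta+\sum_\ell M_{k,\ell}$. The oracle noise at iteration $k$ is independent of the current positions and of all $\eta$. So Lemma \ref{soft} gives $\E_\eta|v_k-v'_k|_1\le2\Lambda U_k$. By \eqref{lyap}, $U_{k+1}\le(1+2\Lambda\phi_k)U_k$, where
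\[
\phi_k=D_0\sum_\ell(\gamma+H_{k,\ell}+2H_{k,\ell}S_{k+1,\ell})\prod_{l<k}\lambda_{l,\ell}.
\]
By independence, $\E[\phi_k]\le8dD_0\gamma e^{-\nu k/4}$. Let $Y=\sum_{k\ge0}\log(1+2\Lambda\phi_k)$ and $X=16dD_0\gamma\Lambda$. Jensen's inequality and comparison with an integral yield
\[
\E[Y]\le\log(1+X)+\frac4\nu\int_0^X\frac{\log(1+t)}t\,dt
\le\frac C\nu\min\{\gamma\Lambda,\log^2(2+\Lambda)\}=:\Gamma.
\]

Choose $h=c_*e^{-2\Gamma}/2$. With probability at least $1/2$ we have $Y\le2\Gamma$. On that event, by $U_0=h^\beta$ and \eqref{pair},
\[
\E_\eta\big[\max_i|x^i_k-x'^i_k|\big]\le U_k\le h^\beta e^{2\Gamma}\le|x_h^*|/2.
\]
The triangle inequality gives $|x^*_h|\le\sqrt{V_k}+\sqrt{V'_k}+\max_i|x^i_k-x'^i_k|$. Hence $\E[\sqrt{V_k}+\sqrt{V'_k}]\ge|x^*_h|/4$. One of $\E[V_k]$ and $\E[V'_k]$ is therefore at least $c_*^2h^{2\beta-2}/64$, as claimed.
\end{proof}

\begin{remark}\label{conseq}
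Fix $\sigma$ and a compactly supported $\rho_0$ that is not a point mass. Suppose that a choice of parameters with $\vartheta<1$ gives $\E[V_k]\le\varepsilon$ for all $f_h$, $0\le h\le1$, with $\varepsilon$ small. If $\gamma\le1$, then $\nu=\gamma$ and Theorem \ref{lower} forces
\[
N\ge\exp(c\sigma^2\log^2\varepsilon^{-1}).
\]
Now let $\gamma\in(0,2)$ be arbitrary and $k=O(\log\varepsilon^{-1})$. We have $\E[x^1_{k+1}-x^2_{k+1}|\F_k]=(1-\gamma)(x^1_k-x^2_k)$. By exchangeability and Jensen's inequality, $4\varepsilon\ge(1-\nu)^{2k}\E|x^1_0-x^2_0|^2$. So $\nu$ is bounded below, and the theorem forces
\[
N\ge\exp\exp\big(c\sqrt{\log\varepsilon^{-1}}\big).
\]
\end{remark}

\section{Conclusions}\label{sec:concl}
At a fixed Gaussian noise level and under the consensus condition, the drift parameter decides whether discrete CBO has polynomial cost. For $\gamma\le1$ it does not. With $\gamma$ suitably close to $2$ the method attains the minimax rate, with no hypothesis on the trajectory of the particles. Our upper bounds do not cover noise with a heavy lower tail, and Theorem \ref{main} uses a truncated Gaussian initial law. Optimality refers to the dependence on $\varepsilon$: we have not optimized the constants, which may grow very quickly with the dimension and the noise level.

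\appendix
\section{Appendix}

\begin{proof}[Proof of Lemma \ref{diam}]
The consensus point is a convex combination of the particles, so $|x^i_{k,\ell}-\hat x_{k,\ell}|\le d_{k,\ell}$. The two pathwise inequalities then follow from \eqref{cbo}.

For $\xi>0$ let $X=\max\{e,\exp(H_{k,\ell}^2/4\xi^2)\}$. Then $\E[X]\le e+\sqrt2N\le2N^2$. Since $\log^2$ is concave on $[e,\infty)$,
\[
\|H_{k,\ell}\|_4\le2\xi\sqrt{\log(2N^2)}\le3\xi\big(\log(\sqrt2N)\big)^{1/2}\le3\nu/8.
\]
As $H_{k,\ell}$ is independent of $\F_k$, each step multiplies $\|d_{k,\ell}\|_4$ by at most $1-\nu/4$, with the value of $\nu$ of that step. Summing the displacements gives the last bound.
\end{proof}

\begin{lemma}\label{ext}
Under A1 and A2 there is $\bar f\in C^2(\R^d)$ with $\bar f=f-f_*$ on $\B_{R/4}$ and $\mu I\preceq\nabla^2\bar f\preceq\bar LI$, where $\bar L$ depends only on the data.
\end{lemma}
\begin{proof}
Take $x^*=0$. Let $\chi$ be a smooth cutoff, equal to $1$ on $\B_{R/2}$ and to $0$ outside $\B_R$. Let $u(0)=u'(0)=0$, with $u''$ continuous, nondecreasing, equal to $0$ on $[0,R/4]$ and to $1$ on $[R/3,\infty)$. The Hessian of $u(|x|)$ has eigenvalues $u''(|x|)$ and $u'(|x|)/|x|$. They lie in $[0,1]$ and are at least $1/3$ for $|x|\ge R/2$. The Hessian of $\chi(f-f_*)$ is bounded in terms of the data. So $\bar f=\chi(f-f_*)+Mu(|x|)$ works for a large constant $M$.
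\end{proof}

\begin{lemma}\label{sums}
Let $\Pi_j=\prod_{j\le l<K}(1-as_l^2)$ and $1\le p\le4$. For (S1), and for (S2) with $as_0^2k_0\ge2$, we have for large $N$
\[
\Pi_{k_1}\le C\delta,\qquad\sum_{j=k_1}^{K-1}s_j^p\,\Pi_{j+1}\le C\delta^{p/2-1}.
\]
\end{lemma}
\begin{proof}
For (S1), $\sum_{j\le l<K}s_l^2\ge(s_j^2-s_K^2)/(2\delta)$ and $s_K^2\le s_0^2\delta$. Hence $\Pi_j\le Ce^{-as_j^2/2\delta}$, and the first bound follows from $s_{k_1}>s_*/2$. Since $s_j-s_{j+1}=\delta s_j$ and $s_{j+1}\ge s_j/2$, the sum is at most
\[
\frac C\delta\int_0^\infty s^{p-1}e^{-as^2/8\delta}\,ds\le C\delta^{p/2-1}.
\]
For (S2), $s_j^2=s_0^2k_0/(j+k_0)$, so $\Pi_j\le((j+k_0)/(K+k_0))^2$. The index $k_1$ does not depend on $N$, which gives the first bound. The sum is at most $CK^{-2}\sum_{j<K}(j+k_0)^{2-p/2}\le CK^{1-p/2}\le C\delta^{p/2-1}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{fast}]
Take $x^*=0$ and $X_0\sim\rho_0$. Set $a_0=0$ and
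\[
X_k=(1-\gamma)^kX_0+a_k,\quad m_k=\frac{\E[X_kw_0(X_k)]}{\E[w_0(X_k)]},\quad a_{k+1}=(1-\gamma)a_k+\gamma m_k.
\]
We first show by induction that $a_k\to0$ as $\alpha\to\infty$. Suppose this holds for $k$. Given $r>0$, let $q=\inf_{|x|>r}(f-f_*)>0$, and choose $r'>0$ with $f-f_*\le q/2$ on $\B_{2r'}$. For large $\alpha$, the variable $X_k$ is uniformly bounded and $\mathbb P(X_k\in\B_{2r'})\ge\rho_0(\B_{r'})>0$. Hence $|m_k|\le r+Ce^{-\alpha q/2}/\rho_0(\B_{r'})$, with $C$ independent of $\alpha$. So $m_k\to0$ and $a_{k+1}\to0$. In particular $\E|X_k|^2\to(1-\gamma)^{2k}\E[V_0]$.

Now fix $\alpha$ and let $N\to\infty$, with any choice of $\xi$ such that $\vartheta<1$. Then $\xi\to0$. Put $X^i_k=(1-\gamma)^kx^i_0+a_k$. We claim that $\E[\av|x^i_k-X^i_k|^2]\to0$ for each $k$. This is trivial for $k=0$, so suppose it holds for $k$.

Here $W(x)$ equals $w_0(x)$ times a variable of mean one and finite variance. By Lemma \ref{diam}, the average $\av(1,x^i_k)(W(x^i_k)-w_0(x^i_k))$ therefore has mean square $O(1/N)$. The function $w_0$ is bounded and Lipschitz, and the $X^i_k$ are bounded and i.i.d. The induction hypothesis and the law of large numbers now give $\hat x_k\to m_k$ in probability. The fourth-moment bound of Lemma \ref{diam} upgrades this to convergence in $L^2$. Finally,
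\[
x^i_{k+1}-X^i_{k+1}=(1-\gamma)(x^i_k-X^i_k)+\gamma(\hat x_k-m_k)-\Xi^i_k(x^i_k-\hat x_k),
\]
and the last term has mean square $O(\xi^2)$. This proves the claim. Thus $\E[V_k]\to\E|X_k|^2$ for each $k\le k_*$, and the proposition follows.
\end{proof}

\end{document}
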